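\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,tcolorbox}
\usepackage[authoryear,square]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\xbf}{\mathbf{x}}
\newcommand{\pbf}{\mathbf{p}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}

\title{\bf Derandomizing Facility Location\\ with Limited Resources and Known Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of building $k$ out of $m$ heterogeneous facilities in $[0,1]$ for agents with private positions, publicly known approval preferences, and additive utilities. When one of two facilities is built, randomization is known to improve the strategyproof approximation of the social welfare from $2$ to $4/3$. We ask whether this improvement still requires randomness when many facilities are built, and show that asymptotically it does not. The best ratio of deterministic strategyproof mechanisms is $\frac{2m}{m+k}+O\big(\frac{\log\log k}{\log k}\big)$, and no lottery over such mechanisms does better than $\frac{2m}{m+k}$. Our mechanism, which is not computationally efficient, replaces coin flips by a hat-guessing game among the facilities. The result disproves a lower bound of $2$ that was claimed for all $m\ge 2k$. We show that this bound fails whenever $m=2k\ge 6$, and holds whenever $m>k^2$. If every agent approves at most one facility, it holds exactly when $m>k^2$.
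\end{abstract}

\section{Introduction}\label{sec:intro}

Since the work of \citet{PT13}, facility location has been a standard testing ground for mechanism design without money, and in particular for comparing deterministic with randomized mechanisms. \citet*{DFV21} added limited resources to the problem. In their model there are facilities of several types, every agent approves some of them, and the planner can afford only a few. They showed that if one of two facilities is built and the approvals are public, then the best deterministic approximation ratio is $2$, whereas a lottery achieves $4/3$.

The gap has a simple cause. A facility is more valuable when its supporters live close to each other, but the supporters of a rejected facility will report any position that gets it built. A mechanism must therefore decide on each facility without listening to the people who know its value. A coin flip protects against always deciding wrongly.

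When several facilities are built, there is another way to hedge: the decision on one facility may depend on the supporters of \emph{other} facilities. Their reports need not say anything about its value, and in a worst-case analysis they are chosen by an adversary. Can they nevertheless replace the coin? Theorem~6.3 of \citet{DFV21} suggests that they cannot, as it states that no deterministic mechanism beats $2$ when $k$ out of $m\ge 2k$ facilities are built.\footnote{All statements and numbers that we cite from this work refer to its arXiv version.} We show that for large $k$ they replace the coin almost perfectly.

\subsection{Our setting}

We work in the \emph{known-preferences} setting of \citet{DFV21} with their \emph{sum} utilities. Exactly $k$ out of $m$ facilities must be chosen and located in $[0,1]$. Each agent has a private position and a public set of approved facilities. Every approved facility that is built gives her utility $1$ minus its distance from her. We write $\rho(k,m)$ for the best approximation ratio for the social welfare that deterministic strategyproof mechanisms can guarantee. Table~\ref{tab:results} summarizes our bounds.

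\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|l||c}
Preferences & Range & Best deterministic ratio\\ \hline
Arbitrary & $m>k$, \ $k\to\infty$ & $\frac{2m}{m+k}+O\big(\frac{\log\log k}{\log k}\big)$\\ \hline
Arbitrary & $m=2k\ge6$ & $<2$\\ \hline
Single-approval & $k<m\le k^2$ & $<2$\\ \hline
Arbitrary or single-approval & $m>k^2$ & $2$
\end{tabular}
\caption{Our bounds for known preferences and sum utilities. Single-approval means that no agent approves more than one facility.}
\label{tab:results}
\end{table}

\subsection{Discussion of our results}

We begin with a counting argument which gives $\rho(k,m)\ge 2k/(k+\lfloor k^2/m\rfloor)$ (Theorem~\ref{thm:lower}). This bound equals $2$ when $m>k^2$. The same argument gives a lower bound of $2m/(m+k)$ for universally strategyproof mechanisms, that is, for lotteries over deterministic strategyproof ones.

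For smaller $m$ the bound of $2$ can fail. The proof of Theorem~6.3 of \citet{DFV21} assumes that the chosen set stays the same when a supporter of a rejected facility moves. Strategyproofness only implies that \emph{her} facility stays rejected, and leaves the mechanism free to change the other choices. Using this freedom, we give an explicit mechanism with ratio below $2$ for every $m=2k\ge6$ (Theorem~\ref{thm:half}). The two-facility results of \citet{DFV21} are not affected.

Our main result is that deterministic mechanisms approach the ratio $2m/(m+k)$ as $k$ grows, uniformly in $m$, in the number of agents, and in the preferences (Theorem~\ref{thm:main}). For example, $\rho(k,2k)$ tends to $4/3$. The main difficulty is that approval sets overlap. The decision on a facility must ignore all of its supporters, and they may also determine the values of all other facilities. We overcome this by arranging the facilities into groups in which almost every supporter approves either one facility or very many. Agents of the first kind supply the hats of a guessing game. Agents of the second kind can move the values only near a subspace of low dimension, so we can guard against all of their reports without reading them.

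Finally, for single-approval preferences we locate the threshold exactly: a ratio below $2$ is possible if and only if $m\le k^2$ (Theorem~\ref{thm:single}).

\subsection{Related Work}

The closest work is that of \citet{DFV21}. For $k$ out of $m$ facilities they obtain a ratio of $2$, even with private preferences, by placing the $k$ most approved facilities at $1/2$. We know of no better deterministic guarantee in the literature. Their model has been extended to fractional preferences by \citet{FL24} and to candidate locations by \citet{KV25}, in both cases with one facility being built. \citet{ELZ22} choose $k$ out of $m$ facilities when approvals are determined by distance.

The use of hat puzzles for derandomizing mechanisms is due to \citet{AFGHIS11}, who studied auctions for digital goods. \citet{BNW15} improved their general derandomization by means of the Lov\'asz Local Lemma. We borrow the flow rounding idea of the former in Section~\ref{sec:single}, and the use of the local lemma from the latter in Section~\ref{sec:main}. The two-player strategy of Section~\ref{sec:half} is folklore; see \citet{BHKL08} for hat games. In those auctions the supply is unlimited and each decision is blind to a single bid. Here exactly $k$ facilities must be chosen, and the decisions are blind to arbitrary overlapping sets of agents. Our treatment of agents with many approvals uses low-rank approximation in the spirit of \citet{FK99}.

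A similar constraint appears in impartial selection, where agents vote on each other and nobody may influence her own selection. There, deterministic mechanisms that select exactly $k$ agents have no finite ratio \citep{AFPT11}, and positive results such as that of \citet{CGS23} allow fewer agents to be selected.

\section{Preliminaries}\label{sec:prelims}

There is a finite set of agents and a set $[m]$ of facilities, of which $k$ must be built, where $1\le k<m$. Agent $i$ has a position $x_i\in[0,1]$, and $\xbf$ denotes the position profile. The set $N_j$ of agents who approve facility $j$, its \emph{supporters}, is public. Let $n_j=|N_j|$ and $\nu=\max_j n_j$; we assume $\nu>0$. An outcome consists of a set $S$ of $k$ facilities and a location $y_j\in[0,1]$ for each $j\in S$. It gives agent $i$ the utility
\[
\sum_{j\in S:\ i\in N_j}\big(1-|x_i-y_j|\big).
\]
The social welfare is the total utility. We write $\OPT$ for its maximum and $\ALG$ for the welfare of the mechanism under discussion. The approximation ratio is the supremum of $\OPT/\ALG$ over all instances with the given $k$ and $m$.

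A deterministic mechanism is \emph{strategyproof} if no agent can ever raise her utility by reporting a false position, and $\rho(k,m)$ is the infimum of the ratios of such mechanisms. A distribution over such mechanisms is \emph{universally strategyproof}, and is evaluated by its expected welfare. We write $\log$ for the binary logarithm.

For a set $X$ of agents, let $w(X,y)=\sum_{i\in X}(1-|x_i-y|)$ and $w(X)=\max_y w(X,y)$. The \emph{value} of facility $j$ is $W_j=w(N_j)$. It is attained at the leftmost median of $N_j$, which we denote by $y_j$ from now on (set $y_j=0$ if $N_j=\varnothing$). Considering $y=1/2$ gives
\[
n_j/2\le W_j\le n_j .
\]
Moreover, $\OPT$ is the sum of the $k$ largest values.

An \emph{Impartial-Median} mechanism chooses a set $S(\xbf)$ of $k$ facilities so that, for every $j$, whether $j\in S(\xbf)$ does not depend on the positions of the agents in $N_j$. It then locates each chosen facility $j$ at $y_j$. All our deterministic mechanisms have this form.

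\begin{lemma}\label{lem:sp}
Every Impartial-Median mechanism is strategyproof.
\end{lemma}
\begin{proof}
The report of an agent does not affect which of her approved facilities are built. For each one that is built, a misreport either leaves the median in place or moves it away from her.
\end{proof}

The simplest example is the \emph{Popular} mechanism, which chooses the $k$ facilities with the most supporters, breaking ties by index.

\begin{lemma}\label{lem:popular}
The Popular mechanism satisfies $\OPT\le2\ALG$. If $0<\gamma\le1/2$ and fewer than $2k$ facilities have $n_j\ge(1-\gamma)\nu$, then it satisfies $\OPT\le2\ALG-\gamma\nu$.
\end{lemma}
\begin{proof}
Let $S$ be the chosen set, let $O$ be an optimal set, and say that $1\in S$ has $n_1=\nu$. For $j\in O\setminus S$ and $l\in S\setminus O$ we have $W_j\le n_j\le n_l\le2W_l$. Hence $\OPT\le2\ALG-\sum_{j\in O\cap S}W_j$.

If $O\cap S\neq\varnothing$, the last sum is at least $W_1\ge\nu/2$, because either $1\in O$ or every member of $O$ has value at least $W_1$. If $O\cap S=\varnothing$, then under the hypothesis some member of $O$ has fewer than $(1-\gamma)\nu$ supporters. Comparing it with facility $1$ gives $\OPT\le\sum_{l\in S}n_l-\gamma\nu\le2\ALG-\gamma\nu$.
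\end{proof}

Since $\ALG\le k\nu$, an inequality $\OPT\le2\ALG-\gamma\nu$ always implies $\OPT/\ALG\le2-\gamma/k$.

\section{A lower bound}\label{sec:lower}

We use instances like those of \citet{DFV21}, but average over a whole family of them instead of following one sequence of deviations.

\begin{theorem}\label{thm:lower}
For all $1\le k<m$,
\[
\rho(k,m)\ \ge\ \frac{2k}{k+\lfloor k^2/m\rfloor}\ \ge\ \frac{2m}{m+k}.
\]
In particular, $\rho(k,m)=2$ when $m>k^2$. Every universally strategyproof mechanism has ratio at least $2m/(m+k)$. These lower bounds hold even for single-approval preferences.
\end{theorem}
\begin{proof}
Fix $\varepsilon\in(0,1/2)$. For $R\subseteq[m]$, let $I_R$ be the instance in which every facility $j$ has two supporters who approve nothing else. The first is at $1-\varepsilon$. The second is at $1-\varepsilon$ if $j\in R$, and at $\varepsilon$ otherwise. Thus $W_j=2$ for $j\in R$ and $W_j=1+2\varepsilon$ for $j\notin R$.

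Let $S(R)$ be the set chosen in $I_R$ by a deterministic strategyproof mechanism. At either of her positions, the second supporter of $j$ has positive utility exactly when $j$ is built. Therefore, for $j\notin R$,
\begin{equation}\label{eq:cube}
j\in S(R)\iff j\in S(R\cup\{j\}).
\end{equation}
Let $a_r=\sum_{|R|=r}|S(R)\cap R|$. By \eqref{eq:cube}, $\sum_{|R|=r}|S(R)\setminus R|=a_{r+1}$, so $a_r+a_{r+1}=k\binom mr$. As $a_0=0$, induction gives $a_r=k\binom{m-1}{r-1}$ for $r\ge1$. The average of $|S(R)\cap R|$ over the sets $R$ of size $k$ is therefore $k^2/m$.

For these sets, $\OPT=2k$ and $\ALG\le(1+2\varepsilon)k+|S(R)\cap R|$. One of them has $|S(R)\cap R|\le\lfloor k^2/m\rfloor$. For a distribution over mechanisms, one of them has $\mathbb E|S(R)\cap R|\le k^2/m$. Letting $\varepsilon\to0$ proves the lower bounds, and Lemma~\ref{lem:popular} gives $\rho(k,m)\le2$.
\end{proof}

\section{Choosing half of the facilities}\label{sec:half}

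We first present the basic idea on four facilities. Suppose that they form two pairs $\{a,b\}$ and $\{c,d\}$, and that one member of each pair has been \emph{marked}.

\begin{tcolorbox}[title=Two-Pairs rule]
\begin{enumerate}
\item Choose $a$ if $c$ is marked, and choose $b$ otherwise.
\item Choose $d$ if $a$ is marked, and choose $c$ otherwise.
\end{enumerate}
\end{tcolorbox}

The choice in each pair depends only on the mark in the other pair. Yet in each of the four cases, \emph{exactly one marked facility is chosen}.

For instance, let $k=2$ and $m=4$, and let every facility have two supporters who approve nothing else. These are the preferences used in Theorem~6.3 of \citet{DFV21}. Marking the more valuable member of each pair gives an Impartial-Median mechanism. It builds the better member of one pair and the worse member of the other, and one of these two belongs to an optimal set. As all values lie in $[1,2]$, we get $\OPT\le\ALG+1\le\frac32\ALG$.

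With six or more facilities, we can apply this idea under arbitrary preferences.

\begin{theorem}\label{thm:half}
For every $k\ge3$, we have $\rho(k,2k)\le2-\frac1{200k(k+1)}$.
\end{theorem}
\begin{proof}
Let $\beta=1/200$ and $\delta=\beta/(k+1)$. For each preference profile we give an Impartial-Median mechanism with $\OPT\le2\ALG-\delta\nu$. By Lemma~\ref{lem:popular}, we may assume that $n_j\ge(1-\delta)\nu$ for all $j$.

Call $j$ \emph{rich} if $W_j\ge(1-\beta)\nu$, and \emph{poor} if $W_j\le(\frac12+\beta)\nu$. A mechanism \emph{fails} at $\xbf$ if all chosen facilities are poor and all others are rich. It suffices never to fail. Indeed, if a chosen facility is not poor, then
\[
2\ALG\ge(k-1)(1-\delta)\nu+(1+2\beta)\nu\ge(k+\delta)\nu\ge\OPT+\delta\nu .
\]
If all chosen facilities are poor but another one is not rich, then fewer than $k$ are rich, so $\OPT\le(k-\beta)\nu=k(1-\delta)\nu-\delta\nu\le2\ALG-\delta\nu$.

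Say that $j$ and $l$ are \emph{linked} if $|N_j\cap N_l|>\nu/5$. We claim that there are distinct facilities $a,b,c,d$ such that either
\begin{itemize}
\item[(I)] none of the pairs $ac$, $ad$, $bd$ is linked, or
\item[(II)] all of the pairs $ac$, $ad$, $bc$, $bd$ are linked.
\end{itemize}
Consider the graph of unlinked pairs. A path with three edges gives (I). If there is none, every component is a triangle or a star (possibly a single vertex). A star with at least four leaves gives (II). Otherwise all components have at most four vertices. Since $m\ge6$, they can then be divided into two sides with at least two vertices each, which gives (II).

Whenever we use the Two-Pairs rule below, we complete its choice with a fixed set of $k-2$ facilities outside $\{a,b,c,d\}$.

\medskip\noindent\emph{Case 1: (I) holds.}
Mark $a$ if $w(N_a\setminus(N_c\cup N_d))>0.55\nu$, and mark $b$ otherwise. Mark $d$ if $w(N_d\setminus(N_a\cup N_b))>0.55\nu$, and mark $c$ otherwise. Apply the Two-Pairs rule. The mark of each pair ignores the supporters of the other pair, so this is an Impartial-Median mechanism. Each tested quantity is at least $(0.6-\beta)\nu$ if its facility is rich, and at most $(0.5+\beta)\nu$ if it is poor. At a failure, both marked facilities would thus be rich. This is impossible, as one of them is chosen.

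\medskip
For the remaining cases, note that a rich facility $j$ satisfies
\begin{equation}\label{eq:rich}
\sum_{i\in N_j}|x_i-y_j|=n_j-W_j\le\beta\nu .
\end{equation}
Summing the triangle inequality over $N_j\cap N_l$ shows that linked rich facilities have $|y_j-y_l|\le10\beta$.

\medskip\noindent\emph{Case 2: (II) holds, and one of the four facilities shares at least $0.6\nu$ supporters with the union of the other three.}
By symmetry, let it be $a$. Choose a fixed set that contains $a$ and avoids $b,c,d$, which is possible as $k\ge3$. At a failure, $b,c,d$ are rich, so $y_c$ and $y_d$ are within $10\beta$ of $y_b$. By \eqref{eq:rich}, the shared supporters have total distance at most $3\beta\nu+10\beta\nu$ from $y_b$. Then $W_a\ge(0.6-13\beta)\nu$ and $a$ is not poor, a contradiction.

\medskip\noindent\emph{Case 3: (II) holds and Case 2 does not apply.}
For $j\in\{a,b,c,d\}$, let $P_j$ be the set of supporters of $j$ who approve none of the other three. Then $|P_j|>(0.4-\beta)\nu$. In each pair, mark the facility whose set $P_j$ has the smaller mean position, breaking ties by index, and apply the Two-Pairs rule. This is again an Impartial-Median mechanism.

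Suppose that it fails. We only use that exactly one marked facility is chosen, so we may rename within the pairs so that $b,d$ are chosen and poor, while $a,c$ are rich. We have
\[
\sum_{i\in N_b}\min\{x_i,1-x_i\}=w(N_b,\tfrac12)-\tfrac{n_b}2\le1.5\beta\nu .
\]
Averaging over $N_b\cap N_c$ and using \eqref{eq:rich} gives $\min\{y_c,1-y_c\}\le12.5\beta$. Using $N_d\cap N_a$ gives the same bound for $y_a$. Since $|y_a-y_c|\le10\beta$, both medians are within $12.5\beta$ of the same endpoint.

Suppose this endpoint is $0$. By \eqref{eq:rich}, every set of at least $\nu/5$ agents contained in $N_a$ or in $N_c$ has mean position at most $17.5\beta$. This applies to $P_a$ and to $N_b\cap N_c$. If the mean of $P_b$ were at most that of $P_a$, the disjoint sets $P_b$ and $N_b\cap N_c$ would give
\[
W_b\ge w(N_b,0)\ge(0.6-\beta)(1-17.5\beta)\nu>0.54\nu ,
\]
although $b$ is poor. So $P_a$ has a strictly smaller mean than $P_b$, and likewise $P_c$ than $P_d$. Then no marked facility is chosen. If the endpoint is $1$, the reflected argument shows that both marked facilities are chosen. Either conclusion is a contradiction.
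\end{proof}

\section{Choosing $k$ out of $m$ facilities}\label{sec:main}

We now match Theorem~\ref{thm:lower} asymptotically. The construction has three ingredients:
\begin{itemize}
\item selection probabilities that depend only on the preferences and tolerate small errors in the values (Lemma~\ref{lem:lottery});
\item a deterministic substitute for the resulting lottery inside a group of facilities (Lemma~\ref{lem:hats});
\item a way to form groups in which this substitute loses little (Lemma~\ref{lem:cover}).
\end{itemize}

\begin{lemma}\label{lem:lottery}
Let $\alpha=k/m$, let $0\le\varepsilon<1/4$, and put $\widehat W_j=\max\{n_j/2,\ W_j-\varepsilon n_j\}$. For every preference profile there is $\pbf\in[0,1]^m$ with $\sum_jp_j=k$ such that, for every $\xbf$,
\begin{equation}\label{eq:lottery}
\sum_jp_j\widehat W_j\ \ge\ \frac{1+(1-4\varepsilon)\alpha}{2}\cdot\OPT
\end{equation}
and $\OPT\ge k\omega/4$, where $\omega=\max\{n_j:p_j<1\}$.
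\end{lemma}
\begin{proof}
Set $\theta=1-4\varepsilon$, $\kappa=(1+\theta\alpha)/2$, $\bar p=2\kappa/(1+\theta)$ and $\phi(t)=2\kappa-\theta t$. Then $\alpha<\bar p<1$, $\phi(\alpha)=1$ and $\phi(\bar p)=\bar p$. Let $\pbf$ maximize the concave function $\sum_jn_j(2\kappa p_j-\theta p_j^2/2)$ subject to $\pbf\in[0,\bar p]^m$ and $\sum_jp_j=k$. By the optimality conditions, there is $\lambda$ such that $n_j\phi(p_j)\le\lambda$ whenever $p_j<\bar p$, and $n_j\phi(p_j)\ge\lambda$ whenever $p_j>0$. Some $p_j$ is below $\bar p$, so $\lambda\ge0$.

The function $\psi(t)=t/\phi(t)$ is convex on $[0,\bar p]$, with $\psi(\alpha)=\alpha$ and $\psi(\bar p)=1$. In each of the cases $p_j=0$, $0<p_j<\bar p$ and $p_j=\bar p$, we have
\[
p_jn_j=\lambda\psi(p_j)+\max\{0,\ n_j\phi(p_j)-\lambda\}.
\]
Jensen's inequality gives $\sum_j\psi(p_j)\ge k$. Hence, for every set $O$ of $k$ facilities,
\begin{equation}\label{eq:jensen}
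\sum_jp_jn_j\ \ge\ \lambda k+\sum_{j\in O}\big(n_j\phi(p_j)-\lambda\big)=\sum_{j\in O}n_j\phi(p_j).
\end{equation}

Next, we claim that
\begin{equation}\label{eq:point}
\kappa W_j-p_j\big(\widehat W_j-n_j/2\big)\le n_j\phi(p_j)/2 .
\end{equation}
As a function of $W_j\in[n_j/2,n_j]$, the left side increases up to $(\frac12+\varepsilon)n_j$ and is linear afterwards, so it suffices to check two points. At $W_j=n_j$, the claim follows from $1-2\varepsilon\ge\theta$. At $W_j=(\frac12+\varepsilon)n_j$, it follows from $\kappa(1+2\varepsilon)\le\kappa/(1-2\varepsilon)=\bar p\le\phi(p_j)$. Summing \eqref{eq:point} over an optimal set $O$ and applying \eqref{eq:jensen} yields
\[
\kappa\cdot\OPT\le\sum_{j\in O}p_j\big(\widehat W_j-n_j/2\big)+\sum_jp_jn_j/2\le\sum_jp_j\widehat W_j ,
\]
which is \eqref{eq:lottery}.

The vectors in $[0,1]^m$ with sum $k$ that satisfy \eqref{eq:lottery} for all $\xbf$ thus form a nonempty compact set. Replace $\pbf$ by a member of this set that maximizes $\sum_jp_jn_j$. If $p_l<1$, $p_j>0$ and $n_l>2n_j$, then $\widehat W_l>\widehat W_j$ for all $\xbf$, and moving probability from $j$ to $l$ contradicts maximality. So every $j$ with $p_j>0$ has $n_j\ge\omega/2$, and hence $W_j\ge\omega/4$. There are at least $k$ such facilities.
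\end{proof}

We will use the standard fact that a vector with entries in $[0,1]$ and integer sum $s$ is the vector of marginals of a distribution over sets of size $s$. With $\varepsilon=0$, Lemma~\ref{lem:lottery} therefore gives a universally strategyproof mechanism with ratio $2m/(m+k)$. It belongs to the $k$-facility analogue of the Random-Median class of \citet{DFV21}. Our task is to remove its randomness.

Fix an integer $q\ge4$ and let $D=q^9$. Given a set $J$ of facilities, call an agent \emph{local} if she approves exactly one member of $J$, \emph{intermediate} if she approves between $2$ and $D-1$ of them, and \emph{global} if she approves at least $D$. For $j\in J$, define
\[
Z_j^J=\max\Big\{\frac{n_j}2,\ w\big(\{i\in N_j: i\text{ is local or global}\}\big)\Big\}.
\]

The next proof uses the symmetric Lov\'asz Local Lemma in the following form \citep{AS16}. Suppose that finitely many events are determined by independent random variables, that each has probability at most $P$, and that each shares variables with at most $\Delta$ events, counting itself. If $eP\Delta\le1$, then with positive probability none of them occurs.

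\begin{lemma}\label{lem:hats}
Let $J$ be a set of $G$ facilities, each with at most $\omega$ supporters. Let $B_1,\dots,B_T\subseteq J$ be disjoint nonempty blocks of size at most $q$. Let $\pbf\in[0,1]^J$ vanish outside the blocks and have an integer sum $k_t$ on each $B_t$. Then there are maps $\xbf\mapsto S_t(\xbf)\subseteq B_t$ such that $|S_t(\xbf)|=k_t$, the map $S_t$ ignores the positions of all supporters of members of $B_t$, and for every $\xbf$,
\[
\sum_t\sum_{j\in S_t(\xbf)}Z^J_j\ \ge\ \sum_{j\in J}p_jZ^J_j-\Big(\frac{4G}q+q^6\Big)\omega .
\]
\end{lemma}
\begin{proof}
If $G<q^6$, $\omega=0$ or $T=0$, constant maps suffice, so assume otherwise. Let $Y=\{\frac1{2q},\frac3{2q},\dots,\frac{2q-1}{2q}\}$. Every point of $[0,1]$ is within $1/(2q)$ of one of these $q$ points.

\medskip\noindent\emph{Local agents.}
For $j\in J$ and $y\in Y$, take $w(X,y)$ for the set $X$ of local supporters of $j$, and round it to a nearest point $h_j(y)$ of $\omega Y$. We call $h_j=(h_j(y))_{y\in Y}$ the \emph{hat} of $j$. There are $q^q$ possible hats, and $h_j$ depends only on agents who approve no other member of $J$.

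\medskip\noindent\emph{Global agents.}
Let $A$ be the $0/1$ approval matrix whose rows are the members of $J$ and whose columns are the global agents. If $z_i(y)=1-|x_i-y|$, then $(Az(y))_j$ is the total utility of the global agents for facility $j$ at $y$. The matrix has at most $G\omega$ ones. Thus its squared singular values sum to at most $G\omega$, and it has at most $G\omega/D$ columns, so that $\|z(y)\|_2^2\le G\omega/q^9$.

Let $r=\lfloor G/q^5\rfloor$, and let $U\subseteq\mathbb R^J$ be spanned by the first $r$ left singular vectors. Every later singular value has square at most $G\omega/(r+1)\le q^5\omega$. Hence $Az(y)$ is within Euclidean distance $\omega\sqrt G/q^2$ of its projection on $U$. This projection has norm at most $\omega\sqrt G$, since the entries of $Az(y)$ lie in $[0,\omega]$.

By the usual volume argument, the ball of radius $\omega\sqrt G$ in $U$ has an $(\omega\sqrt G/q^2)$-net with at most $(1+2q^2)^r\le e^{qr}$ points. Every $Az(y)$ is then within Euclidean distance $2\omega\sqrt G/q^2$, and so within $\ell_1$ distance $2G\omega/q^2$, of a net point. A \emph{scenario} is a tuple $g=(g(y))_{y\in Y}$ of net points. The set of scenarios does not depend on $\xbf$, and its size is at most $e^{q^2r}\le e^{G/q^3}$.

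\medskip\noindent\emph{Approximating the values.}
For a hat vector $h=(h_j)_{j\in J}$ and a scenario $g$, let $Z_j(h,g)$ be the point of $[n_j/2,n_j]$ nearest to $\max_{y\in Y}(h_j(y)+g_j(y))$. Given $\xbf$, take its hat vector $h$ and a scenario $g$ in which each $g(y)$ approximates $Az(y)$ as above. Restricting the locations to $Y$ and rounding the hats each change a value by at most $\omega/(2q)$. Therefore
\begin{equation}\label{eq:approx}
\sum_{j\in J}\big|Z^J_j-Z_j(h,g)\big|\le\frac{G\omega}q+\sum_{y\in Y}\|Az(y)-g(y)\|_1\le\frac{3G\omega}q .
\end{equation}

\medskip\noindent\emph{The guessing strategy.}
For every block $B_t$ and every assignment $h_{-t}$ of hats to $J\setminus B_t$, independently draw a set $\sigma_t(h_{-t})\subseteq B_t$ of size $k_t$ with marginals $(p_j)_{j\in B_t}$. For a hat vector $h$, let $E_h$ be the event that some scenario $g$ satisfies
\begin{equation}\label{eq:bad}
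\sum_t\sum_{j\in\sigma_t(h_{-t})}Z_j(h,g)<\sum_{j\in J}p_jZ_j(h,g)-\frac{G\omega}q .
\end{equation}
For fixed $h$ and $g$, the left side has mean $\sum_jp_jZ_j(h,g)$. It is a sum of independent terms with ranges $[0,|B_t|\omega]$, and $\sum_t|B_t|^2\le qG$. By Hoeffding's inequality, \eqref{eq:bad} has probability at most $e^{-2G/q^3}$. A union bound over the scenarios gives $\Pr[E_h]\le e^{-G/q^3}$.

The events $E_h$ and $E_{h'}$ share a variable only if $h$ and $h'$ agree outside some block. We may thus take $\Delta=Gq^{q^2}$, and the condition of the local lemma becomes $G/q^3-\ln G\ge1+q^2\ln q$. The left side increases for $G\ge q^3$. At $G=q^6$ the condition follows from $\ln q\le q/2$ and $q^3/2\ge1+3q$. So there is a realization of the tables $\sigma_t$ in which no $E_h$ occurs.

Fix such a realization and set $S_t(\xbf)=\sigma_t(h_{-t})$, where $h$ is the hat vector of $\xbf$. No supporter of a member of $B_t$ affects $h_{-t}$. Inequality \eqref{eq:bad} is false for every scenario, and the net coefficient of each $Z_j(h,g)$ in it lies in $[-1,1]$. By \eqref{eq:approx}, replacing $Z_j(h,g)$ with $Z_j^J$ costs at most a further $3G\omega/q$.
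\end{proof}

Lemma~\ref{lem:hats} disregards the intermediate agents, so we need groups that have few of them. In a random group, a supporter is likely to be intermediate only if the size of the group lies in a narrow range. We therefore choose the size at random as well.

\begin{lemma}\label{lem:cover}
Let $F$ be a nonempty set of facilities, let $L\ge1$ be an integer, and let $\varepsilon=2(\log D+5)/L$. There are a partition $F_1,\dots,F_K$ of $F$ and sets $J_s$ with $F_s\subseteq J_s\subseteq F$ such that
\[
K\le2^L(1+\log|F|),\qquad\sum_s|J_s|\le2|F|,
\]
and every $j\in F_s$ has at most $\varepsilon n_j$ supporters who are intermediate for $J_s$.
\end{lemma}
\begin{proof}
Draw $\ell$ uniformly from $[L]$. Give each facility in $F$ an independent uniform label in $[2^\ell]$, and group the facilities by label.

Fix $j\in F$ and $i\in N_j$, and let $d$ be the number of other facilities in $F$ that $i$ approves. Given $\ell$, the number of these that fall in the group of $j$ is binomial with mean $\mu_\ell=d/2^\ell$. The agent is intermediate for this group exactly when that number lies in $[1,D-2]$. We add up the probability of this event over all $\ell$:
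\begin{itemize}
\item If $\mu_\ell<1$, it is at most $\mu_\ell$ by Markov's inequality. These terms sum to at most $2$.
\item At most $\log D+2$ values of $\ell$ satisfy $1\le\mu_\ell<2D$.
\item If $\mu_\ell\ge2D$, it is at most $4/\mu_\ell$ by Chebyshev's inequality. These terms sum to at most $4/D\le1$.
\end{itemize}
So the expected number of intermediate supporters of $j$ is at most $\varepsilon n_j/2$. Call $j$ \emph{settled} if it has at most $\varepsilon n_j$ of them. This has probability at least $1/2$, so some outcome settles at least half of $F$.

Fix this outcome. Each group with a settled member becomes a set $J_s$, and its settled members form $F_s$. Then repeat the construction with the unsettled facilities in place of $F$. Their number at least halves in every round, and every round creates at most $2^L$ groups.
\end{proof}

We can now define the mechanism. Its parameters are integers $q\ge4$ and $L\ge1$ for which $\varepsilon=2(9\log q+5)/L$ is less than $1/4$.

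\begin{tcolorbox}[title=Hat mechanism]
\begin{enumerate}
\item Take $\pbf$ and $\omega$ from Lemma~\ref{lem:lottery}. Choose every facility with $p_j=1$, and let $F$ be the set of the others.
\item Take the sets $F_s\subseteq J_s$ from Lemma~\ref{lem:cover}, and cut each $F_s$ into $\lceil|F_s|/q\rceil$ nonempty blocks of size at most $q$.
\item Round the sum of $\pbf$ on each block up or down to an integer, preserving the total. Obtain $\pbf'\in[0,1]^F$ with these block sums by only raising, or only lowering, the entries within each block.
\item For every $s$, apply Lemma~\ref{lem:hats} to $J_s$ with the blocks of $F_s$ and the entries of $\pbf'$ on $F_s$. Choose the resulting facilities.
\item Locate each chosen facility $j$ at $y_j$.
\end{enumerate}
\end{tcolorbox}

Step 3 is possible because $\sum_{j\in F}p_j$ is an integer. Steps 1--3 and the tables of Step 4 are fixed from the preferences alone, so the mechanism is deterministic.

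\begin{theorem}\label{thm:main}
In the known-preferences setting with sum utilities, for all $2\le k<m$,
\[
\frac{2m}{m+k}\ \le\ \rho(k,m)\ \le\ \frac{2m}{m+(1-\eta)k},
\qquad\text{where }\ \eta=\min\Big\{1,\ 1000\cdot\frac{\log(m/k)+\log\log k}{\log k}\Big\}.
\]
In particular, $\rho(k,m)=\frac{2m}{m+k}+O\big(\frac{\log\log k}{\log k}\big)$ as $k\to\infty$, uniformly in $m$.
\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. If $\eta=1$, the upper bound follows from Lemma~\ref{lem:popular}. Assume that $\eta<1$, and put $\alpha=k/m$ and $\tau=(\log k)/\alpha$. Then $3/2\le\tau<k^{1/1000}$, which implies $\tau\ge\log k>500$. We run the Hat mechanism with $q=\lceil\tau^2\rceil$ and $L=\lfloor(\log k)/2\rfloor$. Since $\log q\le3\log\tau$ and $L\ge(\log k)/3$, we have
\begin{equation}\label{eq:eps}
4\varepsilon+\frac4{\log k}\le\frac{772\log\tau}{\log k}\le\eta .
\end{equation}
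In particular, $\varepsilon<1/4$.

The mechanism chooses exactly $k$ facilities. By Lemma~\ref{lem:hats} it is an Impartial-Median mechanism, and so it is strategyproof by Lemma~\ref{lem:sp}.

For $j\in F_s$, at most $\varepsilon n_j$ supporters are omitted in the definition of $Z_j^{J_s}$. Hence $\widehat W_j\le Z_j^{J_s}\le W_j\le\omega$. There are at most $m/q+K$ blocks, and Step 3 lowers the sum of the terms $p_jZ_j^{J_s}$ by at most $\omega$ per block. By Lemmas~\ref{lem:hats} and~\ref{lem:cover}, Step 4 loses at most $(8m/q+Kq^6)\omega$ in total. Therefore
\[
\ALG\ge\sum_jp_j\widehat W_j-\Big(\frac{9m}q+2Kq^6\Big)\omega .
\]
Applying both parts of Lemma~\ref{lem:lottery}, we obtain
\[
\frac{\ALG}{\OPT}\ge\frac{1+(1-4\varepsilon)\alpha}2-\frac{36}{\alpha q}-\frac{8Kq^6}k .
\]
The first error term is at most $36\alpha/\log^2k\le\alpha/\log k$. For the second, $m\le k^2$ gives $K\le3\sqrt k\log k$, and $q^6\le64\tau^{12}$. Using $(\log^2k)/\alpha\le\tau^2$, we get
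\[
\frac{8Kq^6}k\le\frac{1536\,\tau^{12}\log k}{\sqrt k}\le\frac{1536\,\tau^{14}}{\sqrt k}\cdot\frac\alpha{\log k}\le\frac\alpha{\log k}.
\]
Together with \eqref{eq:eps}, this gives $\ALG/\OPT\ge(1+(1-\eta)\alpha)/2$, which is the upper bound.

Finally, the two bounds of the theorem differ by at most $2\eta\alpha$. Since $\alpha\log(1/\alpha)\le1$, this is at most $2000(1+\log\log k)/\log k$.
\end{proof}

\section{Single-approval preferences}\label{sec:single}

Theorem~\ref{thm:main} gives a ratio below $2$ whenever $k\ge2$ and $k<m<k^{1.001}/\log k$, while Theorem~\ref{thm:lower} excludes this for $m>k^2$. We now show that the latter threshold is exact when the sets of supporters are disjoint. The first step is a converse of our counting argument. It adapts the rounding of \citet{AFGHIS11} to a fixed number of selections.

\begin{lemma}\label{lem:round}
Let $M$ be a finite set with $|M|\ge k$. There is a map that assigns to every $R\subseteq M$ a set $S(R)\subseteq M$ of size $k$, satisfies \eqref{eq:cube}, and has $|S(R)\cap R|\ge\lfloor k|R|/|M|\rfloor$ for all $R$.
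\end{lemma}
\begin{proof}
Consider the hypercube whose vertices are the subsets of $M$, with a variable in $[0,1]$ on every edge. For each $R$, require that the variables on the edges at $R$ sum to $k$, and that those on the edges from $R$ to its subsets sum to at least $\lfloor k|R|/|M|\rfloor$. Setting all variables to $k/|M|$ satisfies these constraints.

The edge sets in the constraints with $|R|$ even form a laminar family, and so do those with $|R|$ odd. The incidence matrix of a union of two laminar families is totally unimodular \citep[Chapter~41]{Sch03}, so there is a $0/1$ solution. Let $S(R)$ consist of the directions of the edges at $R$ that have value $1$.
\end{proof}

\begin{theorem}\label{thm:single}
Let $1\le k<m$. For known single-approval preferences, a deterministic strategyproof mechanism with ratio below $2$ exists if and only if $m\le k^2$.
\end{theorem}
\begin{proof}
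Necessity follows from Theorem~\ref{thm:lower}, so let $m\le k^2$. Put $\gamma_t=(2k)^{-t}/4$ for $0\le t\le m$. At most $m-1$ of the numbers $1-n_j/\nu$ are positive, so one of the $m$ intervals $(\gamma_{t+1},\gamma_t]$ contains none of them. Let $\gamma$ be its right endpoint, and let $M=\{j:n_j\ge(1-\frac\gamma{2k})\nu\}$. Every $j\notin M$ has $n_j<(1-\gamma)\nu$. We will guarantee that $\OPT\le2\ALG-\gamma\nu/2$, which gives a ratio of at most $2-\gamma_m$.

If $|M|<2k$, the Popular mechanism does so by Lemma~\ref{lem:popular}. Otherwise, let $R=\{j\in M:W_j\ge(1-\gamma)\nu\}$, choose the set $S(R)$ from Lemma~\ref{lem:round}, and use the medians. The supporters of $j$ can affect $R$ only through the membership of $j$. By \eqref{eq:cube}, this is an Impartial-Median mechanism. There are two cases.
\begin{itemize}
\item If $|R|<k$, then $\OPT\le(k-\gamma)\nu$, while $2\ALG\ge(k-\gamma/2)\nu$.
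\item If $|R|\ge k$, then $\lfloor k|R|/|M|\rfloor\ge1$, so a member of $R$ is built. Since $\gamma\le1/4$,
\[
2\ALG\ge(k-1)\Big(1-\frac\gamma{2k}\Big)\nu+2(1-\gamma)\nu\ge\Big(k+\frac\gamma2\Big)\nu\ge\OPT+\frac{\gamma\nu}2 .
\]
\end{itemize}
The guarantee holds in both cases.
\end{proof}

\section{Conclusion and open problems}

With known preferences and sum utilities, the advantage of universally strategyproof mechanisms over deterministic ones vanishes as the number of built facilities grows. Our proof is an existence result: the guessing tables may be exponentially large, and the bound of Theorem~\ref{thm:main} improves on $2$ only for extremely large $k$. It would be useful to have a polynomial-time mechanism whose error decays polynomially in $k$. We also do not know whether the threshold $m=k^2$ remains exact when approvals overlap. Our randomized lower bound does not cover mechanisms that are only strategyproof in expectation.

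The main open question concerns private preferences. Our mechanisms rely on knowing whom to ignore, and an agent who can conceal an approval could influence the hats that decide on her facility. Theorem~\ref{thm:lower} shows that the ratio $2$ of \citet{DFV21} is optimal in that setting when $m>k^2$. Whether it can be improved for some $k<m\le k^2$ is open, even when all facilities but one are built.

\begin{thebibliography}{99}

\bibitem[Aggarwal et~al.(2011)]{AFGHIS11}
G.~Aggarwal, A.~Fiat, A.~V. Goldberg, J.~D. Hartline, N.~Immorlica, and M.~Sudan.
Derandomization of auctions. \emph{Games and Economic Behavior}, 72(1):1--11, 2011.

\bibitem[Alon et~al.(2011)]{AFPT11}
N.~Alon, F.~Fischer, A.~D. Procaccia, and M.~Tennenholtz.
Sum of us: Strategyproof selection from the selectors. In \emph{Proceedings of TARK}, 2011.

\bibitem[Alon and Spencer(2016)]{AS16}
N.~Alon and J.~H. Spencer. \emph{The Probabilistic Method}. Wiley, fourth edition, 2016.

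\bibitem[Ben-Zwi et~al.(2015)]{BNW15}
O.~Ben-Zwi, I.~Newman, and G.~Wolfovitz.
Hats, auctions and derandomization. \emph{Random Structures and Algorithms}, 46(3):478--493, 2015.

\bibitem[Butler et~al.(2008)]{BHKL08}
S.~Butler, M.~T. Hajiaghayi, R.~D. Kleinberg, and T.~Leighton.
Hat guessing games. \emph{SIAM Journal on Discrete Mathematics}, 22(2):592--605, 2008.

\bibitem[Cembrano et~al.(2023)]{CGS23}
J.~Cembrano, S.~M. Griesbach, and M.~J. Stahlberg.
Deterministic impartial selection with weights. arXiv:2310.14991, 2023.

\bibitem[Deligkas et~al.(2021)Deligkas, Filos-Ratsikas, and Voudouris]{DFV21}
A.~Deligkas, A.~Filos-Ratsikas, and A.~A. Voudouris.
Heterogeneous facility location with limited resources. arXiv:2105.02712, 2021.
Journal version in \emph{Games and Economic Behavior}, 139:200--215, 2023.

\bibitem[Elkind et~al.(2022)]{ELZ22}
E.~Elkind, M.~Li, and H.~Zhou.
Facility location with approval preferences: Strategyproofness and fairness. In \emph{Proceedings of AAMAS}, 2022.

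\bibitem[Fang and Liu(2024)]{FL24}
J.~Fang and W.~Liu.
Facility location games with fractional preferences and limited resources. In \emph{Proceedings of AAMAS}, 2024.

\bibitem[Frieze and Kannan(1999)]{FK99}
A.~Frieze and R.~Kannan.
Quick approximation to matrices and applications. \emph{Combinatorica}, 19(2):175--220, 1999.

\bibitem[Kanellopoulos and Voudouris(2025)]{KV25}
P.~Kanellopoulos and A.~A. Voudouris.
Truthful facility location with candidate locations and limited resources. arXiv:2505.03391, 2025.

\bibitem[Procaccia and Tennenholtz(2013)]{PT13}
A.~D. Procaccia and M.~Tennenholtz.
Approximate mechanism design without money. \emph{ACM Transactions on Economics and Computation}, 1(4), article 18, 2013.

\bibitem[Schrijver(2003)]{Sch03}
A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\end{thebibliography}

\end{document}
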